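# The exact minimax risk for the error variance in nonparametric regression at and below Hölder exponent 1/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** In regression with one random covariate and independent errors, the error variance can be estimated efficiently if the regression function is Hölder with exponent $\beta>1/4$. We determine the local asymptotic minimax mean squared error, including its constant, for $\beta\le1/4$. The error distribution is unknown and only needs a finite fourth moment. The covariate density is positive and Hölder with exponent $\beta$. At $\beta=1/4$ the value is exact for uniform covariates and is enclosed between two bounds otherwise. The risk is explicit up to a factor that depends only on $\beta$ and is defined by a white noise problem. It involves the Fisher information for location of the errors, and at $\beta=1/4$ it equals the classical variance bound if and only if this information is infinite. If the error density has bounded variation and a jump, we construct an estimator that is asymptotically equivalent to the average of the squared errors for every $\beta>1/5$.

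*AMS 2020 subject classifications.* Primary 62G08; secondary 62C20, 62G20.

*Key words and phrases.* Covariate-matched U-statistic, Fisher information, local asymptotic minimax risk, variogram, limit experiment.

## 1. Introduction

Consider $n$ independent observations $(X_i,Y_i)$ from the model $Y=r(X)+\varepsilon$. The covariate $X$ has density $g$ on $[0,1]$. The error $\varepsilon$ is independent of $X$ and has distribution $F$, with mean zero, variance $\sigma^2$ and $\tau^2=\operatorname{Var}\varepsilon^2<\infty$. The regression function belongs to
$$\mathcal H=\{r:\ |r(s)-r(t)|\le H|s-t|^\beta,\ s,t\in[0,1]\}.$$
The quantity of interest is $\sigma^2$.

Write $\operatorname{ave}$ for the average over the $n(n-1)$ pairs $i\ne j$. Müller, Schick and Wefelmeyer (2003) proposed the covariate-matched U-statistic
$$\operatorname{ave}\ \tfrac12(Y_i-Y_j)^2W_{ij},\tag{1.1}$$
whose weights are symmetric, depend only on the covariates, and average to one. For $\beta>1/4$ they found weights for which (1.1) equals $\frac1n\sum_i\varepsilon_i^2+o_p(n^{-1/2})$. In that range it costs nothing not to know $r$, and $F$ matters only through $\tau^2$. We ask what it costs when $\beta\le1/4$, and whether squared differences are then still the right thing to match.

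The order of the cost is known. For equidistant designs the minimax rate is $n^{-2\beta}$; see Wang, Brown, Cai and Levine (2008). For random designs, Robins, Li, Tchetgen and van der Vaart (2008) obtain the faster rate $n^{-4\beta/(4\beta+1)}$. Shen, Gao, Witten and Han (2020) prove a matching lower bound, using covariate densities that vanish on sets of positive measure. Aronow and Lopatto (2026) prove one for densities bounded away from zero, in a model where the error law may depend on the covariate. They also treat smoother functions of many covariates, as do Dobriban, Mukherjee, Robins and Wang (2026). These results concern the worst case over a class of error laws and leave the constant open. At $\beta=1/4$ they give the rate $n^{-1/2}$ without deciding whether efficiency is possible.

We compute the minimax mean squared error over $\mathcal H$ and over shrinking neighborhoods of an arbitrary error distribution. Let $J\in(0,\infty]$ be the Fisher information for location of that distribution. For $\beta=1/4$ and uniform covariates, $n$ times this risk tends to
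$$\tau^2+A_{1/4}\,\frac{H^2}{J}.\tag{1.2}$$
For $\beta<1/4$ and every positive density $g$ that is Hölder with exponent $\beta$, the risk multiplied by $n^{8\beta/(4\beta+1)}$ tends to
$$A_\beta\,H^{4/(4\beta+1)}\,\big(J\|g\|_2\big)^{-8\beta/(4\beta+1)}.\tag{1.3}$$
The number $A_\beta\in(0,\infty)$ is the minimax risk in a white noise problem that involves only $\beta$. We have no closed form for it, but $A_{1/4}\le\sqrt6/8$. For $\beta=1/4$ and non-uniform $g$ of the same kind, we show that the risk lies between $\tau^2+A_{1/4}H^2/(J\|g\|_2)$ and (1.2).

There are two immediate consequences. At the exponent $1/4$, the bound $\tau^2$ is attainable exactly when $J=\infty$. Moreover, the statistics (1.1) can at best attain (1.2) and (1.3) with $J$ replaced by $1/\sigma^2$, which is smaller than $J$ unless the errors are normal. Our estimators also match pairs of transformed residuals, and use them to estimate the bias of (1.1).

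The formulas suggest that irregular errors allow better rates, and we confirm this for error densities of bounded variation with a jump, such as uniform and exponential densities. For these we obtain the representation $\frac1n\sum_i\varepsilon_i^2+o_p(n^{-1/2})$ for all $\beta>1/5$. We do not claim that $1/5$ is optimal.

Several ideas come from earlier work. The role of the exponent $1/4$ for quadratic functionals was found by Bickel and Ritov (1988). Donoho and Nussbaum (1990) relate quadratic functionals to linear ones, and Donoho and Low (1992) use scaling as we do. For priors with random signs see Ingster and Suslina (2003). Trading error variance against oscillations of $r$, and factorizing the likelihood over clusters of covariates, are devices from the lower bounds cited above.

In Section 2 we study the white noise problem. Section 3 contains the assumptions and a limit theorem for sums over matched pairs. In Section 4 we prove the lower bounds, and in Section 5 we construct the estimators. Section 6 treats error densities with a jump.

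## 2. A white noise problem for covariance functions

Throughout, $0<\beta\le1/4$. We call a function $z$ on $\mathbb R$ *admissible* if $|z(s)-z(t)|\le|s-t|^\beta$ for all $s,t$. A process $Z$ is *finitely dependent*, with range $R$, if $(Z(s))_{s\le a}$ and $(Z(s))_{s>a+R}$ are independent for every $a$. The norm and inner product of $L_2(0,\infty)$ are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$.

Let $\mathcal C$ be the set of square integrable covariance functions $c(t)=EZ(0)Z(t)$ of centered, bounded, stationary processes with admissible paths. With $B$ a Brownian motion, suppose we observe
$$dV(t)=c(t)\,dt+\varsigma\,dB(t),\qquad t>0.\tag{2.1}$$
Set
$$A(\varsigma)=\inf_T\sup_{c\in\mathcal C}E\big(T(V)-c(0)\big)^2,\qquad A_\beta=A(1),\qquad A(0)=0.$$

The first lemma makes a process finitely dependent at an arbitrarily small cost.

**LEMMA 1.** *There are even continuous functions $\rho_L$ with compact support, with $0\le\rho_L\le1=\rho_L(0)$ and $\rho_L\to1$ pointwise as $L\to\infty$, that have the following property. Let $b<\infty$, $0<\eta<1$ and $L\ge L_0(b,\eta)$. If $Z$ is stationary with admissible paths and $|Z|\le b$, then $(1-\eta)\rho_L(t)EZ(0)Z(t)$ is the covariance function of a centered, bounded, stationary, finitely dependent process with admissible paths.*

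PROOF. Let $\omega$ be zero outside $[\sqrt L,L-\sqrt L]$, one on $[2\sqrt L,L-2\sqrt L]$, and linear in between. Put $\rho_L(t)=\int\omega(s)\omega(s+t)\,ds/\int\omega^2$.

Take a Poisson process with rate $\nu$ and an integer $k_0$. For each Poisson point $p$, let $k\le k_0$ be the largest non-negative integer such that $(p,p+kL]$ contains no Poisson point. Replace $p$ by the $k$ points $p,p+L,\dots,p+(k-1)L$. The resulting stationary point process $\Pi$ has gaps of length at least $L$ and intensity $\lambda=\nu\sum_{k=1}^{k_0}e^{-\nu kL}$. Choose $\nu$ small and $k_0$ large, so that $\lambda L\ge1-\eta/2$.

With independent random signs $e_p$ and independent copies $Z_p$ of $Z$, define
$$Z^*(s)=a\sum_{p\in\Pi}e_p\,\omega(s-p)Z_p(s-p),\qquad a^2\lambda\int\omega^2=1-\eta.$$
This process is centered, bounded, stationary and finitely dependent, and it has the required covariance function.

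The increment of $\omega Z_p$ over a distance $t$ is at most
$$t^\beta+b\min(1,t/\sqrt L)\le(1+bL^{-\beta/2})t^\beta.$$
For large $L$ we have $a(1+bL^{-\beta/2})\le1$, so each summand is admissible. The supports of different summands are at least $2\sqrt L$ apart, and $2b\le(2\sqrt L)^\beta$ for large $L$. Hence $Z^*$ has admissible paths. □

**LEMMA 2.** *We have $A(\varsigma)=A_\beta\varsigma^{8\beta/(4\beta+1)}$, with $0<A_\beta<\infty$ and $A_{1/4}\le\sqrt6/8$. Moreover, $A(\varsigma)$ is the supremum of the Bayes risks of priors supported on finitely many elements of $\mathcal C$ that belong to finitely dependent processes.*

PROOF. The map $c\mapsto a^{2\beta}c(\cdot/a)$ is a bijection of $\mathcal C$. It multiplies $c(0)$ by $a^{2\beta}$ and inner products by $a^{4\beta+1}$. This gives the scaling relation.

The set $\mathcal C$ contains $0$ and, by Lemma 1 with $Z=1$, a non-zero element. Thus $A_\beta>0$.

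We have $0\le c(0)-c(t)\le t^{2\beta}/2$. If $K$ is a probability density on $(0,\infty)$ and $m=\frac14\int K(t)t^{2\beta}dt$, then $\int K\,dV+m$ has risk at most $m^2+\|K\|^2$ for $\varsigma=1$. Thus $A_\beta<\infty$. For $\beta=1/4$ and $K(t)=(3/b)(1-\sqrt{t/b})_+$ this bound is $b/64+3/(2b)$, with minimum $\sqrt6/8$.

Let $a$ exceed all Bayes risks of finitely supported priors. Write $P_c$ for the law of $V$. For $c\in\mathcal C$ consider the set of estimators with risk at most $a$ at both $0$ and $c$. It is convex, bounded and closed in $L_2(P_0)$, hence weakly compact. By the minimax theorem for finite parameter sets, any finitely many of these sets intersect. So all of them do, and $A(\varsigma)\le a$.

Finally, the Bayes risk for given weights on $c_1,\dots,c_N$ is a continuous function of the values $c_k(0)$ and of the matrix $(\langle c_k,c_l\rangle/\varsigma^2)$. By Lemma 1 we may therefore restrict attention to finitely dependent processes. □

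Let $\Gamma$ be the set of variograms $\gamma(t)=\frac12E(Z(t)-Z(0))^2$ of processes with stationary increments and admissible paths. The next lemma maps $\Gamma$ linearly into an arbitrarily small enlargement of $\mathcal C$.

**LEMMA 3.** *Let $0<\eta<1$. There are even continuous functions $\kappa$ and $\rho$ with compact support such that $\int\kappa=1$, $\int\kappa^2\le\eta^2$, the Fourier transform of $\kappa$ has values in $[0,1]$, $0\le\rho\le1=\rho(0)$, and*
$$c_\gamma=\rho\cdot(\kappa*\gamma-\gamma)\quad\text{satisfies}\quad(1-\eta)c_\gamma\in\mathcal C\quad\text{for all }\gamma\in\Gamma.$$

PROOF. Let $\varphi_M(s)=M^{-1}(1-|s|/M)_+$. For admissible $z$ we have $|z-\varphi_M*z|\le M^\beta$ and $|(\varphi_M*z)'|\le2M^{\beta-1}$. The increment of $z-\varphi_M*z$ over a distance $t$ is therefore at most
$$t^\beta\min\{2,\ 1+2(t/M)^{1-\beta},\ 2(M/t)^\beta\}.$$
To remove the loss at $t\approx M$, we average over scales. Let $\varphi=\frac1m\sum_{j=1}^m\varphi_{M^j}$, where $M^{\beta/2}\ge2$. At most one power $M^j$ lies in $(tM^{-1/2},tM^{1/2})$. So $z-\varphi*z$ has Hölder constant at most $1+2M^{-(1-\beta)/2}+1/m$, and it is bounded by $M^{m\beta}$. Choose $M$ and $m$ so large that this constant is at most $1+\eta/3$ and $3M^{-1/2}\le\eta$.

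Put $\kappa=2\varphi-\varphi*\varphi$. It has the stated properties, because $\int\varphi^2\le1/M$, $0\le\hat\varphi\le1$ and $1-\hat\kappa=(1-\hat\varphi)^2$.

If $Z$ has variogram $\gamma$, then $\tilde Z=Z-\varphi*Z$ is stationary. For compactly supported signed measures $\mu,\mu'$ of total mass zero,
$$E\Big[\int Z\,d\mu\int Z\,d\mu'\Big]=-\iint\gamma(s-t)\,\mu(ds)\mu'(dt).$$
Hence $E\tilde Z(0)\tilde Z(t)=(\kappa*\gamma-\gamma)(t)$. Apply Lemma 1 to $\tilde Z/(1+\eta/3)$, with $\eta/3$ in place of $\eta$, and note that $(1-\eta/3)(1+\eta/3)^{-2}\ge1-\eta$. □

## 3. Sums over matched pairs

We use the following assumptions in Sections 3 to 5.

**ASSUMPTION 1.** The error distribution belongs to the set $\mathcal F$ of centered distributions with finite fourth moment.

**ASSUMPTION 2.** For a fixed constant $C_0$, the covariate density belongs to the set $\mathcal G$ of densities on $[0,1]$ with $g\ge1/C_0$ and $|g(s)-g(t)|\le C_0|s-t|^\beta$.

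We give $\mathcal G$ the supremum distance and $\mathcal F$ the Wasserstein distance of order four. Convergence in $\mathcal F$ means weak convergence together with convergence of fourth moments. For $F_0\in\mathcal F$ and $g_0\in\mathcal G$, let $\mathcal N_\alpha$ be the set of $(r,F,g)\in\mathcal H\times\mathcal F\times\mathcal G$ with $F$ and $g$ within distance $\alpha$ of $F_0$ and $g_0$.

The Fisher information of $F$ is
$$J(F)=\sup_\psi\frac{(\int\psi'\,dF)^2}{\int\psi^2\,dF},$$
where $\psi$ runs through the continuously differentiable functions with compact support and $\int\psi^2dF>0$. It equals $\int(f')^2/f$ if $F$ has an absolutely continuous density $f$, and is infinite otherwise (Huber, 1981, Section 4.4). It does not increase under convolution.

Write $J=J(F_0)$ and $\tau^2=\tau^2(F_0)$, and define
$$\Psi(x)=\tau^2\,\mathbf 1[\beta=1/4]+A_\beta H^{4/(4\beta+1)}x^{-8\beta/(4\beta+1)},\qquad0<x\le\infty.$$
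Dividing the responses by $H$ divides both the risks and the bounds below by $H^4$. We therefore take $H=1$ in the proofs of Sections 4 and 5. Put
$$h=n^{-2/(4\beta+1)},\qquad\delta=h^\beta.$$
Then $n^2h\delta^4=1$ and $nh\le1$. We have $1/n=\delta^4$ if $\beta=1/4$, and $1/n=o(\delta^4)$ otherwise.

For a positive continuous function $w$ on $[0,1]$ and an even bounded kernel $K$ with compact support, set
$$W_{ij}(K)=\sqrt{w(X_i)w(X_j)}\ \frac1hK\Big(\frac{X_i-X_j}h\Big).$$
Given $R$, join $i$ and $j$ if $|X_i-X_j|\le Rh$, and call the connected components *clusters*.

**LEMMA 4.** *Let the covariates have density $g_n\to g_0$ in $\mathcal G$.*

*(a) With probability tending to one, all clusters have at most $C\log n$ elements. The number of clusters with two or more elements is $O_p(\delta^{-4})$.*

*(b) With $Q=\int w^2g_0^2$, we have $h\operatorname{ave}W_{ij}(K)^2\to Q\int K^2$ in probability.*

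*(c) For each $n$, let $(\zeta_i,\xi_i)$ be i.i.d., centered and independent of the covariates. Suppose that the $\xi_i$ are uniformly bounded, the $\zeta_i^2$ are uniformly integrable, $E\xi_1^2\to v$ and $E\zeta_1^2\to s^2$. Then $n^{-1/2}\sum_i\zeta_i$ and $\delta^{-2}\operatorname{ave}W_{ij}(K)\xi_i\xi_j$ converge jointly to independent centered normal variables with variances $s^2$ and $2v^2Q\int K^2$.*

PROOF. Divide $[0,1]$ into intervals of length $2R/n$. Each is empty with probability at least some $p>0$. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so $m$ given intervals are all occupied with probability at most $(1-p)^m$. No cluster crosses an empty interval. With probability tending to one, every cluster therefore lies in a run of $O(\log n)$ intervals, and by Bernstein's inequality every such run contains $O(\log n)$ covariates. The expected number of joined pairs is $O(n^2h)=O(\delta^{-4})$. This proves (a).

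The statistic in (b) has mean tending to $Q\int K^2$ and variance $O(1/n+1/(n^2h))$.

For (c), truncation allows us to assume that the $\zeta_i$ are uniformly bounded. Choose $R$ such that $K$ vanishes outside $[-R,R]$. Given the covariates, the pair of statistics is a sum of independent centered contributions from the clusters. By (a) these are uniformly of order $\delta^2\log^2n=o(1)$. The conditional covariance of the two statistics is zero, and their conditional variances converge by (b). The Lindeberg theorem gives (c). □

Since $W_{ij}(K)$ is linear in $K$, part (c) extends to finitely many kernels.

## 4. Lower bounds

The first bound holds for all estimators, even if the loss is truncated at a high level.

**THEOREM 1.** *Let $F_0\in\mathcal F$ and $g_0\in\mathcal G$. Then*
$$\sup_{m<\infty}\ \lim_{\alpha\downarrow0}\ \liminf_{n\to\infty}\ \inf_T\ \sup_{\mathcal N_\alpha}E\min\big\{\delta^{-4}(T-\sigma^2(F))^2,\ m\big\}\ \ge\ \Psi(J\|g_0\|_2).$$

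PROOF. We keep $g=g_0$. Let $\varsigma_0=1/(J\|g_0\|_2)$. By Lemma 2 there is a prior on finitely many $c_1,\dots,c_N\in\mathcal C$ whose Bayes risk at noise level $\varsigma_0$ is as close to $A(\varsigma_0)$ as we wish. Here the $c_k$ belong to independent processes $Z_k$ that are finitely dependent with a common range $R$. If $J=\infty$, take $N=1$ and $Z_1=0$.

If $\beta=1/4$, choose also a finitely supported prior for $t\in\mathbb R$ whose Bayes risk in the model $N(t,1)$ is close to one. If $\beta<1/4$, set $t=0$. We use the product prior for $(k,t)$.

*The hypotheses.* Let $F_1$ be the convolution of $F_0$ with a centered logistic law. Take its scale so small that $F_1$ is within $\alpha/2$ of $F_0$ and $\tau(F_1)$ is close to $\tau$. The density $f$ of $F_1$ satisfies $|f'|+|f''|\le Cf$. Its score $\ell=-f'/f$ is bounded, and $J_1=\int\ell^2f\le J$. Choose a bounded Lipschitz function $a$ with $\int af=0$ and $\int a^2f=1$ such that $b=\int y^2a(y)f(y)\,dy$ is close to $\tau(F_1)$.

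Let $f_{k,t}$ be the convolution of the density $f(1+tn^{-1/2}a)$ with the law of $\delta\sum_{l\ne k}Z_l(0)$. Under hypothesis $(k,t)$ let
$$Y_i=\delta Z_k(X_i/h)+e_i,$$
where the $e_i$ are i.i.d. with density $f_{k,t}$. Moving the mean of $e_i$ into the regression function, we see that for large $n$ this is a mixture of models in $\mathcal N_\alpha$. The error variance is
$$\sigma^2(F_1)+\delta^2\sum_lc_l(0)+\delta^2\big(tb-c_k(0)+o(1)\big).\tag{4.1}$$

By stationarity, the conditional density $p_t$ of a single response depends neither on its covariate nor on $k$. Let $P_n$ be the law under which the responses are i.i.d. with density $p_0$ and independent of the covariates.

*The likelihood ratios.* Define $u$ by $f_{k,t}(y-\delta z)=p_t(y)(1+u(y,z))$. By finite dependence, the likelihood ratio of hypothesis $(k,t)$ with respect to $P_n$ is
$$\prod_i\frac{p_t}{p_0}(Y_i)\ \prod_{I}L_I,\qquad L_I=E_Z\prod_{i\in I}\big(1+u(Y_i,Z_k(X_i/h))\big),$$
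where $I$ runs through the clusters.

We have $p_t/p_0=1+tn^{-1/2}a_n$, where $a_n$ is uniformly bounded, centered under $p_0$, and converges pointwise to $a$. So the first product has logarithm $tn^{-1/2}\sum_ia_n(Y_i)-t^2/2+o_p(1)$.

For the second product we use the identities
$$Eu(y,Z_k(0))=0,\qquad\int u(y,z)p_t(y)\,dy=0.\tag{4.2}$$
Since $n^{-1/2}\le\delta^2$, a Taylor expansion gives, uniformly in $y$ and bounded $z$,
$$p_t(y)=f(y)(1+O(\delta^2)),\qquad u(y,z)=\delta z\ell(y)+O(\delta^2).$$
Let $\xi_i=\ell(Y_i)-\int\ell p_0=\ell(Y_i)+O(\delta^2)$.

Expand the product in $L_I$. The linear terms vanish by the first identity in (4.2). In particular $L_I=1$ for singletons. On the event in Lemma 4(a) we obtain
$$L_I=1+\Lambda_I+R_I,\qquad\Lambda_I=\delta^2\sum_{i<j\text{ in }I}c_k\Big(\frac{X_i-X_j}h\Big)\xi_i\xi_j,$$
with $|\Lambda_I|\le C\delta^2\log^2n$ and $|R_I|\le C\delta^3\log^3n$.

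The second identity in (4.2) gives $\int u(y,z)p_0(y)\,dy=O(\delta n^{-1/2})=O(\delta^3)$. Every term of $L_I-1$ has at least two factors $u$, and $\Lambda_I$ is conditionally centered. So the conditional mean of $R_I$ given the covariates is $O(\delta^6\log^2n)$ under $P_n$.

There are $O_p(\delta^{-4})$ non-trivial clusters, and they are conditionally independent. It follows that $\sum_IR_I=o_p(1)$, that $\sum_I\Lambda_I^2$ differs from its conditional mean by $o_p(1)$, and that
$$\sum_I\log L_I=\sum_I\Lambda_I-\frac12\sum_I\Lambda_I^2+o_p(1).$$

Now apply Lemma 4 with $w=1$ and $K=c_k/2$, and put $\varsigma_1=1/(J_1\|g_0\|_2)$. The sum $\sum_I\Lambda_I^2$ tends to $\|c_k\|^2/\varsigma_1^2$. The sums $\sum_I\Lambda_I$ for $k=1,\dots,N$ are jointly asymptotically normal with covariances $\langle c_k,c_l\rangle/\varsigma_1^2$, and asymptotically independent of $n^{-1/2}\sum_ia_n(Y_i)$. Thus the likelihood ratios converge jointly to those of the experiment consisting of an $N(t,1)$ variable and an independent observation (2.1) with $c=c_k$ and noise level $\varsigma_1\ge\varsigma_0$.

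*The Bayes risk.* The limiting likelihood ratios have mean one, so the sequence is uniformly integrable. By (4.1) the centered and rescaled targets converge to $tb-c_k(0)$. The Bayes risk is the $P_n$-expectation of a continuous function of the targets and the likelihood ratios, bounded by a multiple of the sum of these ratios. It therefore converges to the Bayes risk of the limit experiment.

By independence, the latter is $b^2$ times the Bayes risk for $t$ plus the Bayes risk for $c_k(0)$. This is at least $\tau^2\mathbf 1[\beta=1/4]+A(\varsigma_0)$, up to an arbitrarily small amount. The rescaled targets lie in a bounded interval that does not depend on $\alpha$, and estimators may be clipped to this interval. Truncating the loss at a large $m$ therefore has no effect. □

The statistics (1.1) obey a larger bound, even at a fixed error distribution.

**THEOREM 2.** *Let $F_0\in\mathcal F$ have variance $\sigma^2>0$ and let $g_0\in\mathcal G$. Let $U$ be of the form (1.1), with symmetric weights of either sign that depend only on the covariates and average to one. Then, under $F_0$ and $g_0$,*
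$$\liminf_{n\to\infty}\ \sup_{r\in\mathcal H}\delta^{-4}E(U-\sigma^2)^2\ \ge\ \Psi(\|g_0\|_2/\sigma^2).$$

PROOF. Put $w_{ij}=W_{ij}/(n(n-1))$, $w_i=\sum_{j\ne i}w_{ij}$ and $d_i=\sum_{j\ne i}w_{ij}(r(X_i)-r(X_j))$. As in Müller, Schick and Wefelmeyer (2003), write
$$U=\sum_iw_i\varepsilon_i^2+2\sum_id_i\varepsilon_i-\sum_{i\ne j}w_{ij}\varepsilon_i\varepsilon_j+\frac12\sum_{i\ne j}w_{ij}(r(X_i)-r(X_j))^2.\tag{4.3}$$
Condition on the covariates. Since $\sum w_i=1$ and $\sum d_i=0$, convexity shows that the first two sums together have variance at least $\tau^2/n$. The third sum is uncorrelated with them, and the fourth is the bias.

Take $r=\delta Z_k(\cdot/h)$ for a prior as in Lemma 2, and write $c_{k,ij}=c_k((X_i-X_j)/h)$. By Jensen's inequality, the normalized conditional risk averaged over $Z_k$ is at least
$$\frac{\tau^2}{n\delta^4}+\Big(c_k(0)-2\sum_{i<j}w_{ij}c_{k,ij}\Big)^2+\frac{4\sigma^4}{\delta^4}\sum_{i<j}w_{ij}^2.$$
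The last two terms are the risk of a linear estimator of $c_k(0)$ based on independent $N(c_{k,ij},\sigma^4\delta^{-4})$ variables, $i<j$. By Lemma 4(b) and polarization, the Gram matrix $\sigma^{-4}\delta^4\sum_{i<j}c_{k,ij}c_{l,ij}$ of this experiment converges in probability to that of (2.1) with $\varsigma=\sigma^2/\|g_0\|_2$. Hence so does the Bayes risk, and Lemma 2 gives the result. □

## 5. Construction of estimators

Fix $F_0\in\mathcal F$, $g_0\in\mathcal G$, $0<\eta<1$ and a finite $J'$ with $0<J'<J$. Corollary 2 will remove the dependence of the estimators on $F_0$ and $g_0$. Choose
$$w=1/g_0\quad\text{if }\beta=1/4,\qquad w=\|g_0\|_2^{-2}\quad\text{if }\beta<1/4.$$
In both cases $q=wg_0^2$ is a probability density. The constant $Q=\int w^2g_0^2$ equals $1$ in the first case and $\|g_0\|_2^{-2}$ in the second.

The first ingredient is a covariate-matched U-statistic with the wide kernel $\kappa$ of Lemma 3,
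$$U=\frac1{\tilde D}\operatorname{ave}\ \tfrac12(Y_i-Y_j)^2W_{ij}(\kappa),\qquad D=\operatorname{ave}W_{ij}(\kappa),\qquad\tilde D=\max\{D,\tfrac12\min w\}.$$
It has little excess variance but may have a large bias.

The second ingredient serves to estimate this bias. By the definition of $J$, there is a bounded function $\psi$ with bounded and uniformly continuous derivative such that
$$\int\psi\,dF_0=0,\qquad\int\psi'\,dF_0=1,\qquad v=\int\psi^2\,dF_0\le1/J'.$$
Set aside $\lfloor\sqrt n\rfloor$ observations. Average their responses in $\lceil\log n\rceil$ equal bins, and let $\hat r$ interpolate these averages linearly between the midpoints of the bins, with constant continuation at the ends. By Chebyshev's inequality, $\|\hat r-r\|_\infty=o_p(1)$ uniformly over $\mathcal H$, $\mathcal G$ and bounded error variances. Hence $\hat r$ has Lipschitz constant $O(\log n)$ with probability tending to one. All other statistics use the remaining observations. Their number is $n(1+o(1))$, and we keep calling it $n$. For kernels with $\int K=0$, put
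$$S(K)=\operatorname{ave}\ W_{ij}(K)\,\psi(Y_i-\hat r(X_i))\,\psi(Y_j-\hat r(X_j)).$$

We study these statistics along arbitrary sequences $r_n\in\mathcal H$, $F_n\to F_0$ and $g_n\to g_0$. Extend $r_n$ by constants outside $[0,1]$. Let $X^*$ have density $q$ and put
$$Z_n(s)=\delta^{-1}\big(r_n(X^*+hs)-r_n(X^*)\big).$$
These processes have admissible paths and vanish at zero, so they converge in law, locally uniformly, along subsequences. Every limit has stationary increments, because the total variation distance between the laws of $X^*+hs$ and $X^*$ tends to zero. We pass to such a subsequence and let $\gamma\in\Gamma$ be the variogram of the limit. For every kernel $K$,
$$\frac1{2\delta^2}\iint\frac1hK\Big(\frac{y-x}h\Big)(r_n(y)-r_n(x))^2q(x)\,dx\,dy\to\int K\gamma.\tag{5.1}$$
Write $\sigma_n^2=\sigma^2(F_n)$ and $N_n=\delta^{-2}\frac1n\sum_i(\varepsilon_i^2-\sigma_n^2)$.

**LEMMA 5.** *Along the subsequence,*
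$$\delta^{-2}(U-\sigma_n^2)=N_n+c_\gamma(0)+R_n,\qquad\limsup ER_n^2\le C\eta^2,\tag{5.2}$$
*where $C$ depends only on $F_0$ and $\mathcal G$. If $\int K=0$, then, with $\xi_i=\psi(\varepsilon_i)-\int\psi\,dF_n$,*
$$\delta^{-2}S(K)=-\int K\gamma+\delta^{-2}\operatorname{ave}W_{ij}(K)\xi_i\xi_j+o_p(1).\tag{5.3}$$

PROOF. We use the following standard bound. The variance of a U-statistic of order two is at most $4/n$ times the variance of the first projection of its kernel, plus $2/(n(n-1))$ times the second moment of the kernel.

Write $W_{ij}=W_{ij}(\kappa)$ and $\overline W_i=\frac1{n-1}\sum_{j\ne i}W_{ij}$. We have $EW_{12}^2\le C\eta^2/h$. The function $E[W_{12}\mid X_1=x]$ is uniformly bounded and tends to $w(x)g_0(x)$ for $0<x<1$. This limit is one if $\beta=1/4$, while $1/n=o(\delta^4)$ if $\beta<1/4$. In both cases $ED\to1$ and
$$\operatorname{Var}D+\frac1nE(\overline W_1-1)^2\le(C\eta^2+o(1))\delta^4.\tag{5.4}$$
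For large $n$ we have $ED>\frac12\min w$, and hence $0\le\tilde D-D\le|D-ED|$.

Apply the decomposition (4.3) to $\tilde DU$. The first sum contributes to $U-\sigma_n^2-\delta^2N_n$ the amount
$$\frac1n\sum_i(\varepsilon_i^2-\sigma_n^2)\Big(\frac{\overline W_i}{\tilde D}-1\Big)+\sigma_n^2\Big(\frac D{\tilde D}-1\Big).$$
By (5.4) its second moment is at most $(C\eta^2+o(1))\delta^4$. The second sum has second moment $O(\delta^2n^{-1}(1+1/(nh)))=O(\delta^6)$. The third has second moment $2\sigma_n^4EW_{12}^2/(n(n-1))\le C\eta^2\delta^4$. The fourth, divided by $\delta^2$, has variance $O(\delta^4)$, and by (5.1) its mean tends to $\int\kappa\gamma=c_\gamma(0)$. Since $\tilde D$ is bounded below and tends to one in probability, (5.2) follows.

For (5.3) we condition on $\hat r$. We may assume that $\|\hat r-r_n\|_\infty\to0$ and that $\hat r$ has Lipschitz constant $O(\log n)$. Put
$$m(x)=\int\psi(e+r_n(x)-\hat r(x))\,dF_n(e),\qquad u=\sqrt w\,g_n\,m\,\mathbf 1_{[0,1]}.$$
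Then $\|m\|_\infty\to0$. The function $\sqrt w\,g_n$ is Hölder with exponent $\beta$ and bounded constant, and $h\log n=o(\delta)$. Thus, uniformly over $x,y\in[0,1]$ with $|x-y|=O(h)$,
$$u(y)-u(x)=\sqrt{q(x)}\,(r_n(y)-r_n(x))+o(\delta).$$
Because $\int K=0$, the mean of $S(K)$ is
$$\iint\frac1hK\Big(\frac{y-x}h\Big)u(x)u(y)\,dx\,dy=-\frac12\iint\frac1hK\Big(\frac{y-x}h\Big)(u(y)-u(x))^2\,dx\,dy.$$
The endpoints of $[0,1]$ contribute $O(h)=o(\delta^2)$. By (5.1) the mean is $-\delta^2\int K\gamma+o(\delta^2)$.

The difference $S(K)-\operatorname{ave}W_{ij}(K)\xi_i\xi_j$ is a U-statistic with the same mean. Its first projection is $O(\|u\|_\infty)=o(1)$, and its kernel has second moment $o(1/h)$. Its variance is therefore $o(\delta^4)$. This proves (5.3). □

Our estimators have the form
$$\hat\sigma^2=U-\delta^2\,\Phi\big(\delta^{-2}S(K_1),\dots,\delta^{-2}S(K_p)\big)\tag{5.5}$$
with a bounded continuous function $\Phi$.

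**THEOREM 3.** *Let $F_0\in\mathcal F$ and $g_0\in\mathcal G$. Put $\Psi^*=\Psi(J\|g_0\|_2)$ if $\beta<1/4$ and $\Psi^*=\Psi(J)$ if $\beta=1/4$. For every $\theta>0$ there is an estimator (5.5) with*
$$\lim_{\alpha\downarrow0}\ \limsup_{n\to\infty}\ \sup_{\mathcal N_\alpha}\delta^{-4}E(\hat\sigma^2-\sigma^2(F))^2\le\Psi^*+\theta.$$

PROOF. Let $\varsigma=\sqrt Q/J'$ and $a=(1-\eta)^{-2}A(\varsigma)+2\eta$. By Lemmas 2 and 3 there is an estimator $T$ of $c(0)$ in (2.1) whose risk is at most $a-\eta$ on $\{c_\gamma:\gamma\in\Gamma\}$. On this set $c(0)$ and $\|c\|$ are bounded. So we may take $T$ bounded, and the likelihood ratios $dP_c/dP_0$ are bounded in $L_2(P_0)$.

Let $e_1,e_2,\dots$ be an orthonormal basis of $L_2(0,\infty)$ consisting of bounded functions. We can approximate $T$ in $L_2(P_0)$ by uniformly bounded continuous functions of finitely many coordinates $\int e_k\,dV$. By the Cauchy–Schwarz inequality the risks converge uniformly. Hence there is a bounded continuous $T_p$ on some $\mathbb R^p$ such that
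$$E\big(T_p(\mu_\gamma+G)-c_\gamma(0)\big)^2\le a,\qquad\gamma\in\Gamma,\tag{5.6}$$
where $\mu_\gamma=(\langle e_k,c_\gamma\rangle)_{k\le p}$ and $G\sim N(0,\varsigma^2I)$.

Extend the $e_k$ to even functions and put
$$K_k=\tfrac12\big(\rho e_k-\kappa*(\rho e_k)\big).$$
Then $\int K_k=0$ and $-\int K_k\gamma=\langle e_k,c_\gamma\rangle$. Since $0\le\rho\le1$ and $0\le\hat\kappa\le1$, Plancherel's theorem gives $\int(\sum_kx_kK_k)^2\le|x|^2/2$. So the matrix $\Sigma=(2v^2Q\int K_kK_l)$ satisfies $\Sigma\le\varsigma^2I$. Define
$$\Phi(x)=ET_p(x+G'),\qquad G'\sim N(0,\varsigma^2I-\Sigma).$$

Consider a sequence of models and a subsequence as above, and let $\Phi_n$ be the value of $\Phi$ in (5.5). The fourth powers of the errors are uniformly integrable because $F_n\to F_0$. By (5.3) and Lemma 4(c), the argument of $\Phi$ is asymptotically $N(\mu_\gamma,\Sigma)$ and asymptotically independent of $N_n$. Moreover $EN_n=0$ and $EN_n^2\to\tau^2\mathbf 1[\beta=1/4]$. As $\Phi$ is bounded and continuous, (5.6) and Jensen's inequality yield
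$$\limsup E\big(N_n+c_\gamma(0)-\Phi_n\big)^2\le\tau^2\mathbf 1[\beta=1/4]+a.$$
Together with (5.2) this gives
$$\limsup\delta^{-4}E(\hat\sigma^2-\sigma_n^2)^2\le\Big(\big(\tau^2\mathbf 1[\beta=1/4]+a\big)^{1/2}+C^{1/2}\eta\Big)^2.$$
The right-hand side does not depend on the sequence or subsequence, so it bounds the iterated limit in the theorem. It tends to $\Psi^*$ as $\eta\downarrow0$ and $J'\uparrow J$. □

Theorems 1 and 3 give the main result.

**COROLLARY 1.** *Let $F_0\in\mathcal F$ and $g_0\in\mathcal G$. If $\beta<1/4$, or if $\beta=1/4$ and $g_0=1$, then*
$$\lim_{\alpha\downarrow0}\ \liminf_{n\to\infty}\ \inf_T\ \sup_{\mathcal N_\alpha}n^{8\beta/(4\beta+1)}E(T-\sigma^2(F))^2=\Psi(J\|g_0\|_2),$$
*and the same holds with $\limsup$. For $\beta=1/4$ and general $g_0$, both limits lie between $\Psi(J\|g_0\|_2)$ and $\Psi(J)$. In particular, they equal $\tau^2$ if and only if $J=\infty$.*

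The upper bound can be attained without knowing $F_0$ and $g_0$.

**COROLLARY 2.** *Let $\mathcal K\subset\mathcal F$ be compact, for example the centered laws with $\int|x|^5dF(x)\le C$. There is an estimator, depending only on $\beta$, $H$, $\mathcal K$ and $\mathcal G$, such that $\limsup\delta^{-4}E(\hat\sigma^2-\sigma_n^2)^2\le\Psi^*$ whenever $r_n\in\mathcal H$ and $(F_n,g_n)\to(F_0,g_0)$ in $\mathcal K\times\mathcal G$.*

PROOF. Put $B_1=\mathcal K\times\mathcal G$. Let $B_2,B_3,\dots$ list the open balls in $B_1$ with rational radii and centers in a countable dense set. Let $B_j'$ be the ball with doubled radius, and $B_1'=B_1$. Let $m_j$ be the infimum, over all estimators (5.5), of the limit superior of the maximal normalized risk on $\mathcal H\times B_j'$. Choose $T_j$ of this form with value below $m_j+1/j$. The moment bounds in the proof of (5.2) show that the normalized risk of $T_j$ is eventually bounded on all of $\mathcal H\times B_1$, say by $C_j$. Here we use that $\int wg^2\ge\min w$ for every density $g$.

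Set aside another $\lfloor\sqrt n\rfloor$ observations. The empirical distribution of their residuals and a histogram of their covariates estimate $(F,g)$ consistently, uniformly on $\mathcal H\times B_1$. Move this estimate to an approximately nearest point $\hat p$ of $B_1$. Among the $j\le j_n$ with $\hat p\in B_j$, select one that minimizes $m_j+1/j$, and compute $T_j$ from the other observations.

Let $j_n\to\infty$ so slowly that two things hold. First, the risk bounds $m_j+1/j$ and $C_j$ are valid for all $j\le j_n$. Second, the probability that the selected $B_j'$ misses $(F,g)$ is uniformly $o(1/\max_{j\le j_n}C_j)$. Then the limit superior of the normalized risk is at most $m_j+1/j$ for every $j$ with $(F_0,g_0)\in B_j$. There are such balls with arbitrarily large index and arbitrarily small radius. Now apply Theorem 3. □

**REMARK 1.** We have $\sigma^2J\ge1$, with equality only for normal errors. In the cases where Corollary 1 is exact, Theorem 2 shows that no choice of weights makes (1.1) asymptotically minimax at a non-normal distribution with positive variance. The second term of $\Psi$ is inflated at least by the factor $(\sigma^2J)^{8\beta/(4\beta+1)}$. For Laplace errors and $\beta=1/4$ this factor is two.

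## 6. Error densities with a jump

If $J=\infty$, the constant (1.3) vanishes. We now show that a jump in the error density improves the exponent itself. A jump produces a kink at zero in the density of $\varepsilon_1-\varepsilon_2$, and the differences $r(X_i)-r(X_j)$ can be measured by how much they round off this kink. Butucea and Matias (2005) use the roughness of a density in a related way to estimate a noise level in deconvolution.

**THEOREM 4.** *Let $0<\beta\le1/4$, $0<a\le1/2$ and $a<4\beta/(3\beta+1)$. There is an estimator, depending only on $\beta$ and $a$, with the following property. Suppose that $g$ is bounded and that $F\in\mathcal F$ has a density $f$ of bounded variation with at least one jump. Then, uniformly in $r\in\mathcal H$,*
$$\hat\sigma^2=\frac1n\sum_{i=1}^n\varepsilon_i^2+o_p(n^{-a}).$$
*The same holds along centered densities $f_n$ with bounded fourth moments such that the total variation of the function $f_n-f$ tends to zero. In particular, $a=1/2$ is possible for all $\beta>1/5$.*

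PROOF. Choose $0<\eta<\beta/2$ with $3\eta<2-a(3\beta+1)/(2\beta)$. Put $h_l=n^{-1+\eta-l\eta}$, and let $L\ge0$ be the first index with $h_L\le n^{-a/(2\beta)-\eta}$. At level $l=0,\dots,L$ we divide $[0,1]$ into bins of length $h_l$.

*The weights.* At level $0$, let $N_0$ be the number of observations that are not alone in their bin. Give each ordered pair in a bin with $m\ge2$ observations the weight $1/(N_0(m-1))$. At level $l\ge1$, select the first two observations in every bin that has at least two. Let $N_l$ be the number of selected observations, and give each selected pair, in both orders, the weight $1/N_l$.

At every level the weights $w^{(l)}_{ij}$ are symmetric, add up to one, and have row sums $0$ or $1/N_l$. We have $n-N_0=O(1/h_0)=o(n)$. For $l\ge1$, a bin with probability $\pi\le Ch_l$ holds at least two covariates with probability at least $cn^2\pi^2$. The squares $\pi^2$ add up to at least $h_l/2$. Negative association and Chebyshev's inequality give $N_l\ge c'n^2h_l$ with probability tending to one. We condition on covariates for which these bounds hold. Put
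$$S_l(\chi)=\sum_{i\ne j}w_{ij}^{(l)}\chi(Y_i-Y_j),\qquad B_l=\frac12\sum_{i\ne j}w^{(l)}_{ij}(r(X_i)-r(X_j))^2,$$
and let $U=S_0(\chi)$ for $\chi(y)=y^2/2$.

Consider (4.3) for this $U$. The first sum differs from $\frac1n\sum\varepsilon_i^2$ by a centered variable with variance $\tau^2(1/N_0-1/n)$. The second and third sums have variances $O(h_0^{2\beta}/n)$ and $O(1/(n^2h_0))$. Therefore
$$U=\frac1n\sum_i\varepsilon_i^2+B_0+o_p(n^{-1/2}).$$
We have $B_L\le H^2h_L^{2\beta}=o(n^{-a})$, and $L$ does not depend on $n$. It thus suffices to estimate each $B_l-B_{l+1}$, $l<L$, with error $o_p(n^{-a})$, and to subtract these estimates from $U$.

*An approximate linear system.* Fix $l<L$. Let $\mu$ and $\mu'$ be the weighted distributions of $r(X_i)-r(X_j)$ at levels $l$ and $l+1$. They are symmetric and supported in $[-e,e]$, where $e=Hh_l^\beta$. Expand the quotient of their moment generating functions as $1+\sum_{j\ge1}b_jz^{2j}$. Then $b_1=B_l-B_{l+1}$ and $|b_j|\le C_je^{2j}$. Fix an integer $p>a/(2\eta)$. For smooth $m$,
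$$\int m\,d\mu-\int m\,d\mu'=\sum_{j=1}^pb_j\int m^{(2j)}d\mu'+O\big(e^{2p+2}\|m^{(2p+2)}\|_\infty\big).\tag{6.1}$$
Indeed, this is exact for polynomials of degree at most $2p+1$, and the general case follows from Taylor's theorem.

Let $\omega=h_l^{-\beta}n^{-\eta}$. Then $\omega\to\infty$, $e\omega=Hn^{-\eta}$ and $\omega^2\le n^a$. For $s=1,\dots,p$ choose a smooth function $k_s$ with compact support that equals $y^{2s-2}/(2s-2)!$ near zero. Put
$$\chi_s(y)=k_s(\omega y),\qquad m_s(x)=E\chi_s(\varepsilon_1-\varepsilon_2+x).$$

Let $\nu$ be the image of the finite signed measure $df\otimes df$ under $(y,y')\mapsto y-y'$. The density of $\varepsilon_1-\varepsilon_2$ has second distributional derivative $-\nu$. The mass $\nu_0=\nu(\{0\})$ is the sum of the squared jumps of $f$, so $\nu_0>0$. Two integrations by parts give
$$\omega^{2-2j}m_s^{(2j)}(x)=-\int k_s^{(2j-2)}(\omega(z+x))\,\nu(dz),\qquad j\ge1.\tag{6.2}$$
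The right-hand side is bounded. For $j\le p$ it tends to $-\nu_0\mathbf 1[s=j]$ uniformly in $|x|\le e$, by dominated convergence. The remainder in (6.1) for $m=m_s$ is $O(e^2(e\omega)^{2p})=o(n^{-a})$.

*Solving the system.* Define the vector $\hat y$ and the matrix $\hat M$ by
$$\hat y_s=S_l(\chi_s)-S_{l+1}(\chi_s),\qquad\hat M_{sj}=\omega^{2-2j}S_{l+1}(\chi_s^{(2j)}).$$
Let $k$ be one of the $k_s$ or one of their derivatives. Since $f$ is bounded, $k(\omega(Y_i-Y_j))$ has second moment $O(1/\omega)$. Only pairs with a common index are correlated. So the variances of $S_l(k(\omega\,\cdot))$ and $S_{l+1}(k(\omega\,\cdot))$ are at most a constant times
$$\frac1{n^2h_{l+1}\omega}=n^{2\eta-2}h_l^{\beta-1}\le n^{3\eta-2+a(1-\beta)/(2\beta)}=o(n^{-2a}).$$
Thus $\hat y-E\hat y=o_p(n^{-a})$ and $\hat M-E\hat M=o_p(\omega^2n^{-a})=o_p(1)$. By (6.2), $\hat M\to-\nu_0I$ in probability.

The vector $x$ with entries $x_j=\omega^{2j-2}b_j$ is $O(\omega^{-2})$, and (6.1) says that $E\hat y=(E\hat M)x+o(n^{-a})$. Hence $\hat y=\hat Mx+o_p(n^{-a})$. The first component of $\hat M^{-1}\hat y$ therefore equals $B_l-B_{l+1}+o_p(n^{-a})$, as required. On the negligible event where the estimator is undefined we set it to zero.

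For a sequence $f_n$ as in the theorem, the corresponding measures $\nu_n$ converge to $\nu$ in total variation, and the argument is unchanged. □

**REMARK 2.** The contrast between Theorems 1 and 4 is not caused by their different notions of neighborhood. If $J<\infty$, the density of $F_0$ has an integrable derivative. The error densities used in the proof of Theorem 1 then also approach it in the variation norm of Theorem 4. So for $\beta\le1/4$, $g_0\in\mathcal G$ and finite Fisher information, no estimator has the locally uniform representation of Theorem 4 with $a=1/2$.

## References

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā Ser. A* **50**, 381–393.

Butucea, C. and Matias, C. (2005). Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. *Bernoulli* **11**, 309–340.

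Dobriban, E., Mukherjee, R., Robins, J. M. and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

Donoho, D. L. and Low, M. G. (1992). Renormalization exponents and optimal pointwise rates of convergence. *Ann. Statist.* **20**, 944–970.

Donoho, D. L. and Nussbaum, M. (1990). Minimax quadratic estimation of a quadratic functional. *J. Complexity* **6**, 290–323.

Huber, P. J. (1981). *Robust Statistics*. Wiley, New York.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Lecture Notes in Statistics 169, Springer, New York.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *Ann. Statist.* **11**, 286–295.

Müller, U. U., Schick, A. and Wefelmeyer, W. (2003). Estimating the error variance in nonparametric regression by a covariate-matched U-statistic. *Statistics* **37**, 179–188.

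Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In: *Probability and Statistics: Essays in Honor of David A. Freedman*, 335–421, IMS Collections 2.

Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* **48**, 3589–3618.

Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* **36**, 646–664.
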